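# LARGE BOUNDARY SETS AND THE STRONG CHIP IN HILBERT AND BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Moreau, two closed convex sets $C$ and $D$ have the strong conical hull intersection property (the strong CHIP) as soon as the inf-convolution of their support functionals is exact. Ernst and Théra showed that, in a Euclidean space, the converse holds for every $D$ meeting $C$ precisely when no half-strip lies in the boundary of $C$. Their criterion fails in every infinite-dimensional Banach space. We prove that, in an arbitrary real Hilbert space, the converse holds for $C$ if and only if every unbounded convex subset of the boundary of $C$ lies in a line. When this condition is violated, we find a set $D$ such that $(C,D)$ has the strong CHIP and a positive duality gap; this strengthens the known result even in finite dimension. In an arbitrary real Banach space, the converse holds whenever every closed convex subset of the boundary of $C$ is weakly compact or lies in a line. This condition is also necessary, provided that $C$ has an interior point or that its affine hull is not the whole space.

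**Key words.** strong conical hull intersection property, exact infimal convolution, duality gap, weak compactness, Hilbert space, Banach space

**AMS subject classifications.** 90C46, 46N10, 52A07, 49N15

## 1. Introduction

Let $X$ be a real Banach space, with dual $X^*$ and closed unit ball $B$. The normal cone to a closed convex set $A$ at $x\in A$, and the support functional of $A$, are
$$N_A(x)=\{g\in X^*: g(y-x)\le 0\ \ \forall y\in A\},\qquad \sigma_A(f)=\sup_{y\in A}f(y).$$
Throughout, a *pair* $(C,D)$ consists of two closed convex sets with nonempty intersection. Following Deutsch, Li, and Ward [8], the pair has the *strong CHIP* if
$$N_{C\cap D}(x)=N_C(x)+N_D(x)\qquad\forall x\in C\cap D. \tag{1.1}$$
The inclusion "$\supset$" always holds. The opposite inclusion allows the optimality conditions of a convex program over $C\cap D$ to be written in terms of $C$ and $D$ separately.

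The usual way to obtain (1.1) goes through the inf-convolution
$$\sigma_C\,\square\,\sigma_D(f)=\inf\{\sigma_C(f_1)+\sigma_D(f_2): f_1+f_2=f\},$$
which always majorizes $\sigma_{C\cap D}$. It is *exact* if every $f\in X^*$ which is bounded above on $C\cap D$ can be written as $f=f_1+f_2$ with
$$\sigma_{C\cap D}(f)=\sigma_C(f_1)+\sigma_D(f_2). \tag{1.2}$$
Exactness may fail merely because the infimum is not attained. It may also fail because $\sigma_C\,\square\,\sigma_D(f)>\sigma_{C\cap D}(f)$ for some $f$, and we then say that the pair has a *duality gap*.

The strong CHIP asks for (1.2) only when $f$ attains its supremum on $C\cap D$. Exactness therefore implies the strong CHIP, which is Moreau's theorem [13]. We say that *the converse of Moreau's theorem holds for* $C$ if $\sigma_C\,\square\,\sigma_D$ is exact for every pair $(C,D)$ with the strong CHIP.

The infinite-dimensional converses known to us concern conical data. Bauschke, Borwein, and Li [2] treated two closed convex cones of a Hilbert space. Burachik and Jeyakumar treated cones [6] and sublinear functions [7] in Banach spaces. For a given pair, exactness and the absence of a gap can be expressed by dual closedness conditions; see Boţ and Wanka [5] and Borwein, Burachik, and Yao [4]. A different question, the necessity of the interior point condition, is studied in [10].

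The closest work is that of Ernst and Théra [9]. They proved that, in a Euclidean space, the converse holds for $C$ if and only if the boundary of $C$ contains no *half-strip*, that is, no set $[a,b]+\mathbb R_+u$ with $b-a$ and $u$ linearly independent. Their counterexample is built from a half-strip and a hyperplane supporting $C$ along it, and the failure they exhibit is an unattained infimum. In infinite dimension both ingredients may be missing. An unbounded convex set need not contain a half-line, and a convex part of the boundary need not lie in a supporting hyperplane.

The purpose of this article is to find the obstruction which replaces the half-strip. Call a nonempty closed convex set *large* if it is neither weakly compact nor contained in a line. Our main result (Theorem 3.10) states that **the converse of Moreau's theorem holds for $C$ if and only if the boundary of $C$ contains no large set**, in each of the following situations:

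- $X$ is a Hilbert space, and $C$ is any nonempty closed convex set;
- $X$ is any Banach space, and $C$ has an interior point;
- $X$ is any Banach space, and the affine hull of $C$ (without closure) differs from $X$.

In these situations, if $X$ is reflexive, a large boundary set even yields a pair $(C,D)$ with the strong CHIP and a duality gap. In a Euclidean space every large set contains a half-strip, so we recover the theorem of [9] with this stronger conclusion. The "if" part holds in every Banach space without restriction on $C$. We leave the "only if" part open for sets which have empty interior and affinely span a non-Hilbertian space.

Section 2 contains the short proof of sufficiency. Section 3 is devoted to necessity. We first construct $D$ from an auxiliary set $D_0$, and then produce $D_0$ in each of the three situations. The most delicate case is that of a spanning set with empty interior in a Hilbert space.

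## 2. Convex sets without large boundary subsets

Besides the Hahn–Banach, Baire, and uniform boundedness theorems, our main proofs use two classical results.

- *The Moreau–Rockafellar theorem* (see [14, Theorem 2.8.7]). If $D$ meets the interior of $C$, then $\sigma_C\,\square\,\sigma_D$ is exact, and $(C,D)$ has the strong CHIP.
- *James's theorem* [11]. A nonempty bounded closed convex subset of a Banach space is weakly compact if and only if every element of $X^*$ attains its supremum on it.

The argument of this section is that of [9, section 2], with weak compactness in place of boundedness.

**PROPOSITION 2.1.** *Suppose that $(C,D)$ has the strong CHIP and that $C\cap D$ is not large. Then $\sigma_C\,\square\,\sigma_D$ is exact.*

*Proof of Proposition 2.1.* The set $C\cap D$ is weakly compact, a half-line, or a line. Hence any $f\in X^*$ which is bounded above on it attains its supremum at some $x\in C\cap D$. By (1.1), $f=f_1+f_2$ with $f_1\in N_C(x)$ and $f_2\in N_D(x)$. Then $\sigma_C(f_1)+\sigma_D(f_2)=f(x)=\sigma_{C\cap D}(f)$. $\square$

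**THEOREM 2.2.** *Let $C$ be a nonempty closed convex subset of a Banach space. If its boundary contains no large set, then the converse of Moreau's theorem holds for $C$.*

*Proof of Theorem 2.2.* Let $(C,D)$ have the strong CHIP. If $D$ meets the interior of $C$, apply the Moreau–Rockafellar theorem. Otherwise $C\cap D$ is a closed convex subset of the boundary of $C$, and Proposition 2.1 applies. $\square$

## 3. Convex sets with large boundary subsets

We now turn to the opposite implication.

**THEOREM 3.1.** *Let $C$ be a closed convex subset of a Banach space $X$ whose boundary contains a large set $L$. Assume at least one of the following:*

(a) *$C$ has nonempty interior;*

(b) *the affine hull of $C$ is not $X$;*

(c) *$X$ is a Hilbert space.*

*Then there is a pair $(C,D)$ with the strong CHIP for which $\sigma_C\,\square\,\sigma_D$ is not exact. If $L$ is unbounded, $D$ can be chosen so that the pair has a duality gap.*

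All the properties involved are invariant under a simultaneous translation of the sets, so we assume that $0\in L$. The following notion takes over the role played in [9] by the supporting hyperplane.

**DEFINITION 3.2.** Let $D_0$ be a closed convex set, let $e\in X$, and put $F=C\cap D_0$. We say that $(D_0,e)$ is *admissible* for $C$ if

(A1) $0\in F$, the set $F$ is large, and $(C,D_0)$ has the strong CHIP;

(A2) $D_0+\mathbb R_+e\subset D_0$;

(A3) for every $\varepsilon>0$ there is $w\in X^*$ such that $w(e)=1$ and $|w|\le\varepsilon$ on $F\cap B$.

For $a\in X^*$, set $\nu(a)=\sup_{F\cap B}|a|$. This is a continuous seminorm on $X^*$. Since $F$ is convex and contains $0$,
$$|a(x)|\le\nu(a)\max(1,\|x\|)\qquad\forall x\in F. \tag{3.1}$$
After rescaling, (A3) says that $w(e)$ can be made arbitrarily large while $\nu(w)$ is arbitrarily small.

### 3.1. Construction and properties of the set $D$

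**PROPOSITION 3.3.** *Let $(D_0,e)$ be admissible for $C$. Then there is a pair $(C,D)$ with the strong CHIP for which $\sigma_C\,\square\,\sigma_D$ is not exact. If $F$ is unbounded, $D$ can be chosen so that the pair has a duality gap.*

The set $D$ will be cut out of $D_0$ by a sequence of half-spaces. On $F$, their defining functions converge to that of a single half-space, whose boundary is provided by the next lemma.

**LEMMA 3.4.** *There is a continuous affine function $\varphi$ which takes both signs on $F$ and is such that $G=\{x\in F:\varphi(x)=0\}$ is not weakly compact. If $F$ is unbounded, $\varphi$ can be chosen so that $G$ is unbounded.*

*Proof of Lemma 3.4.* If $F$ is unbounded, choose $b\in X^*$ unbounded above on $F$. If $F$ is bounded, use James's theorem to choose $b$ which does not attain its supremum on $F$. In both cases $b$ is nonconstant on some nondegenerate triangle contained in $F$. Hence there is $b'\in X^*$ such that the map $T=(b,b'):X\to\mathbb R^2$ sends $F$ onto a convex set $Q$ with nonempty interior. The set $Q$ is not compact, and it is unbounded if $F$ is.

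Fix an interior point $\xi$ of $Q$. If $Q$ is unbounded, it contains a half-line issuing from $\xi$. If $Q$ is bounded, there is $\zeta\in\overline Q\setminus Q$, and $[\xi,\zeta)\subset Q$. So there is a line $\Lambda$ through $\xi$ such that $Q\cap\Lambda$ is not compact, and is unbounded if $Q$ is.

Write $\Lambda=\{\lambda=0\}$ with $\lambda$ affine, and put $\varphi=\lambda\circ T$. Since $\xi$ is interior to $Q$, the function $\varphi$ takes both signs on $F$. The remaining assertions follow from $T(G)=Q\cap\Lambda$. $\square$

When $F$ is unbounded, we also need functionals which are small on a bounded part of $F$ but large far away.

**LEMMA 3.5.** *Let $Z\subset F$ be unbounded, and let $M\in\mathbb R$ and $\delta>0$. Some element of*
$$\Omega=\{a\in X^*: a(e)>M,\ \nu(a)<\delta\}$$
*is unbounded above on $Z$.*

*Proof of Lemma 3.5.* The set $\Omega$ is open, and it is nonempty by (A3). Suppose that it is covered by the closed sets $\{a:\sup_Z a\le m\}$, $m\in\mathbb N$. By Baire's theorem, one of them contains a closed ball with center $a_0\in\Omega$ and radius $r>0$. Thus
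$$a_0(z)+r\|z\|\le m\qquad\forall z\in Z.$$
Choose $w$ with $w(e)>M+a_0(e)/2$ and $\nu(w)<\min(\delta/2,r/4)$. Then $a=w-a_0/2$ belongs to $\Omega$. By (3.1), for $z\in Z$ with $\|z\|\ge1$,
$$a(z)\ge-\frac r4\|z\|+\frac{r\|z\|-m}{2}=\frac r4\|z\|-\frac m2 .$$
So $a$ is unbounded above on $Z$, a contradiction. $\square$

Fix $\varphi$ and $G$ as in Lemma 3.4, with $G$ unbounded if $F$ is. Write $\varphi=f-\gamma$, where $f\in X^*$ and $\gamma\in\mathbb R$. Choose $p,q\in F$ with $\varphi(q)<0<\varphi(p)$, and set $\delta_k=-\varphi(q)/(2k)$ for $k\ge1$.

**LEMMA 3.6.** *There are points $x_k\in F$ and continuous affine functions $\ell_k$, with linear parts $a_k$, such that for all $k\ge 1$:*

(i) *$\varphi(x_k)>0$, and $\varphi(x_k)\le\ell_i(x_k)$ for $i<k$;*

(ii) *$|\ell_k|\le\delta_k$ on $F\cap R_kB$, where $R_k=\max(k,\|q\|,\|x_1\|,\dots,\|x_k\|)$;*

(iii) *$a_k(e)\ge M_k$, where $M_k=f(e)+\max_{n\le k}\,n\bigl(1+\delta_k/\varphi(x_n)\bigr)$.*

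*Moreover,*

(iv) *for each $x\in G$ there is $k$ with $\ell_k(x)<0$;*

(v) *if $F$ is unbounded, then $\varphi(x_k)=\varphi(p)/2$ for all $k$.*

*Proof of Lemma 3.6.* We argue by induction. At step $k$ we first choose $x_k$, which determines $R_k$ and $M_k$, and then we choose $\ell_k$.

*Case 1: $F$ is unbounded.* As part of the induction, we keep a sequence $(z_m)$ in $G$ such that $\|z_m\|\to\infty$ and $\ell_i(z_m)\to+\infty$ for each $i<k$. For $k=1$ such a sequence exists because $G$ is unbounded. For $m$ large, the point $x_k=(z_m+p)/2$ satisfies (i) and (v).

Apply Lemma 3.5 with $Z=\{z_m:m\ge1\}$, $M=M_k$, and $\delta=\delta_k/(2R_k)$. Call the resulting functional $a_k$, and put $\ell_k=a_k-\delta_k/2$. Then (iii) holds, and (3.1) gives
$$-\delta_k<\ell_k<0\quad\text{on }F\cap R_kB.$$
This proves (ii), and also (iv), since $R_k\to\infty$. Passing to a subsequence of $(z_m)$ along which $a_k(z_m)\to+\infty$ completes the step.

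*Case 2: $F$ is bounded.* By James's theorem, some $b\in X^*$ does not attain its supremum $\beta$ on $G$. The sets $G_k=\{x\in G:b(x)>\beta-1/k\}$ are nonempty and decreasing. As part of the induction, we require that $\ell_i>0$ on $G_i$ for $i<k$.

Pick $z\in G_k$. Then $\varphi(z)=0<\ell_i(z)$ for $i<k$, so $x_k=z+t(p-z)$ satisfies (i) for small $t>0$. Choose $\varepsilon>0$ such that $\varepsilon|b-\beta+2/k|\le\delta_k/2$ on $F$. By (A3) and (3.1), there is $w\in X^*$ with
$$w(e)\ge M_k-\varepsilon b(e),\qquad |w|\le\min(\delta_k/2,\varepsilon/k)\ \text{ on }F.$$
The function $\ell_k=\varepsilon(b-\beta+2/k)+w$ satisfies (ii) and (iii), and it is positive on $G_k$. It is negative at every $x\in G$ with $b(x)<\beta-3/k$. Since $b<\beta$ on $G$, (iv) follows. $\square$

*Proof of Proposition 3.3.* Put $s_k=\ell_k-\varphi$, and define
$$D=\{x\in D_0: s_k(x)\ge0\ \ \forall k\ge1\},\qquad K=C\cap D.$$
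The set $D$ is closed and convex, and $K=\{x\in F:s_k(x)\ge0\ \forall k\}$. We refer below to the assertions of Lemma 3.6 by their numbers. By (ii), $s_k(q)>0$ for all $k$, so $q\in K$. Also by (ii),
$$s_k(y)\longrightarrow-\varphi(y)\qquad\forall y\in F. \tag{3.2}$$
Hence $\varphi\le0$ on $K$. By (iv), $K$ does not meet $G$, and therefore
$$\varphi<0\ \text{ on }K,\qquad \sigma_K(f)\le\gamma. \tag{3.3}$$

*The pair $(C,D)$ has the strong CHIP.* We use the reduction to active constraints which is familiar from the theory of locally polyhedral systems [1]. Let $x\in K$ and $g\in N_K(x)$. By (3.2) and (3.3), the set $I=\{k:s_k(x)=0\}$ is finite, and $\inf_{k\notin I}s_k(x)>0$. Put
$$H=\{y\in X:s_k(y)\ge0\ \ \forall k\in I\}.$$
Let $y\in F\cap H$. The sequence $(s_k(y))$ is bounded by (3.2), so $x+t(y-x)\in K$ for small $t>0$. Thus $g(y-x)\le0$, and we have shown that $g\in N_{F\cap H}(x)$.

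The point $q\in F$ is interior to $H$. The Moreau–Rockafellar theorem and (A1) give
$$g\in N_F(x)+N_H(x)=N_C(x)+N_{D_0}(x)+N_H(x)\subset N_C(x)+N_D(x),$$
where the last inclusion holds because $D\subset D_0\cap H$.

*The inf-convolution is not exact.* Put $t_n=\varphi(x_n)/n$ and $y_n=x_n+t_ne$. By (A2), $y_n\in D_0$. Moreover,
$$s_k(y_n)=s_k(x_n)+t_n\bigl(a_k(e)-f(e)\bigr).$$
If $k<n$, both terms on the right are nonnegative, by (i) and (iii). If $k\ge n$, the first term is at least $-\delta_k-\varphi(x_n)$ by (ii), and the second is at least $\varphi(x_n)+\delta_k$ by (iii). Hence $y_n\in D$.

Whenever $f=f_1+f_2$, it follows that, for every $n$,
$$\sigma_C(f_1)+\sigma_D(f_2)\ge f_1(x_n)+f_2(y_n)=\gamma+\varphi(x_n)\Bigl(1+\frac{f_2(e)}{n}\Bigr). \tag{3.4}$$
For large $n$ the right-hand side exceeds $\gamma$. By (3.3), no decomposition of $f$ satisfies (1.2).

Finally, if $F$ is unbounded, use (v) and let $n\to\infty$ in (3.4). We obtain
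$$\sigma_C\,\square\,\sigma_D(f)\ge\gamma+\frac{\varphi(p)}2>\sigma_K(f).\qquad\square$$

### 3.2. Sets with interior points and sets which do not span the space

In the first two cases of Theorem 3.1, the set $D_0$ is easy to find.

**PROPOSITION 3.7.** *Let $L$ be a large subset of the boundary of $C$, with $0\in L$. In case* (a) *of Theorem 3.1, there is an admissible $(D_0,e)$ with $F=L$. In case* (b), *there is one with $F=C$.*

*Proof of Proposition 3.7.* *Case* (a). Separate $L$ from the interior of $C$. Since $0\in L\subset C$, we obtain a nonzero $h\in X^*$ with $h\le0$ on $C$ and $h=0$ on $L$. Choose $e$ with $h(e)=1$, and set
$$D_0=L+\mathbb R_+e=\{x\in X:h(x)\ge0,\ x-h(x)e\in L\}.$$
This set is closed and convex, and $C\cap D_0=L$. Condition (A2) is clear, and (A3) holds with $w=h$. Given $x\in L$ and $g\in N_L(x)$, put $\lambda=\max(g(e),0)$. Then $\lambda h\in N_C(x)$ and $g-\lambda h\in N_{D_0}(x)$, which proves (A1).

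*Case* (b). Take $D_0=X$. As $C\supset L$ is large, (A1) and (A2) hold for any $e$. Put $A=C\cap B$, and let $W$ be the closure of $A-A$.

We check that $W$ has empty interior, by the series argument of the open mapping theorem. Otherwise the symmetric convex set $W$ contains a ball $rB$. By successive approximation, every $x\in(r/2)B$ is then a sum $\sum_{n\ge1}2^{-n}(v_n-v_n')$ with $v_n,v_n'\in A$. Since $A$ is bounded, closed, and convex, this gives $x\in A-A$. Thus $C$ spans $X$, contrary to (b).

By Baire's theorem there is $e\notin\bigcup_{n\ge1}nW$. Separating $e$ from $nW$ gives $w\in X^*$ with $w(e)=1$ and $|w|\le1/n$ on $W\supset A$. This is (A3). $\square$

### 3.3. Spanning sets with empty interior in a Hilbert space

In this subsection $X$ is a Hilbert space, identified with its dual, and $P_E$ is the orthogonal projection onto a closed subspace $E$. We assume that
$$C\text{ is closed, convex, and large},\qquad 0\in C,\qquad \operatorname{int}C=\emptyset,\qquad\operatorname{span}C=X. \tag{3.5}$$
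In particular, $C$ is unbounded. The choice $D_0=X$ is no longer available: for the positive cone of $\ell^2$, for instance, (A3) would fail. We must cut out a thin part of $C$ while keeping the strong CHIP.

**PROPOSITION 3.8.** *Under assumption* (3.5), *there is an admissible $(D_0,e)$ for $C$.*

The set $D_0$ will be a product of finite-dimensional sets. Its factors are chosen by means of the following lemma.

**LEMMA 3.9.** *Assume* (3.5). *Let $E$ be a finite-dimensional subspace of $X$, and let $R,\eta>0$.*

(i) *There is a finite-dimensional subspace $V\perp E$ such that, for every $x\in C\cap RB$, some $y\in C\cap(E\oplus V)$ satisfies*
$$\|P_E(x-y)\|\le\eta,\qquad\|P_Vy\|\le\|P_Vx\|+\eta.$$

(ii) *If $C$ contains no half-line, there is $p\in C$ with $\|P_Ep\|\le\eta$ and $\|p-P_Ep\|\ge R$.*

(iii) *There is a unit vector $h\perp E$ such that $\langle x,h\rangle\le\eta$ for all $x\in C\cap RB$.*

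*Proof of Lemma 3.9.* (i) For $y\in C\cap RB$, write $y-P_Ey=\tau_yn_y$. Here $\tau_y=\|y-P_Ey\|$, and $n_y$ is a unit vector if $\tau_y>0$ and is $0$ otherwise. The set
$$O_y=\{x\in X:\|P_E(x-y)\|<\eta,\ \langle x,n_y\rangle>\tau_y-\eta\}$$
is weakly open and contains $y$. Finitely many of these sets cover the weakly compact set $C\cap RB$. Let $V$ be the span of the corresponding vectors $n_y$. If $x$ lies in one of the chosen sets $O_y$, then $y\in E\oplus V$ and
$$\|P_Vy\|=\tau_y<\langle x,n_y\rangle+\eta\le\|P_Vx\|+\eta.$$

(ii) Choose $z_n\in C$ such that $\|z_n\|\to\infty$ and $z_n/\|z_n\|$ converges weakly to some $u$. For each $t\ge0$, the points $tz_n/\|z_n\|$ eventually belong to $C$. Hence $\mathbb R_+u\subset C$, which forces $u=0$. Take $p=(R+\eta)z_n/\|z_n\|$ with $n$ large.

(iii) Suppose that no such $h$ exists. By separation in $E^\perp$, the weakly compact convex set $P_{E^\perp}(C\cap RB)$ contains $\eta B\cap E^\perp$. It follows that
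$$\eta B\subset C+(R+\eta)(B\cap E).$$
Since $C$ spans $X$, the subspace $E$ lies in the span of finitely many points of $C$. Let $x_0$ be a relative interior point of the convex hull of these points and $0$. For some $\theta>0$ we have $x_0+\theta(R+\eta)(B\cap E)\subset C$. Consequently,
$$x_0+\theta\eta B\subset\theta C+C=(1+\theta)C,$$
which contradicts $\operatorname{int}C=\emptyset$. $\square$

*Proof of Proposition 3.8.* *Step 1: definition of $D_0$ and $e$.* Let $E_0=X_0$ be a finite-dimensional subspace which contains two linearly independent points of $C$. If $C$ contains a half-line, then $\mathbb R_+u\subset C$ for some $u\ne0$, and we also require that $u\in E_0$.

Given $X_{j-1}$, $j\ge1$, we make three successive choices.

- Let $V_j$ be given by Lemma 3.9(i) with $E=X_{j-1}$, $R=j$, and $\eta=8^{-j}$.
- If $C$ contains a half-line, put $u_j=0$. Otherwise, Lemma 3.9(ii) provides a unit vector $u_j\perp X_{j-1}\oplus V_j$ and a point
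$$p_j=r_j+\rho_ju_j\in C,\qquad r_j\in X_{j-1}\oplus V_j,\quad\|r_j\|\le2^{-j},\quad\rho_j\ge4^j. \tag{3.6}$$
- Let $h_j$ be given by Lemma 3.9(iii) with $E=X_{j-1}\oplus V_j\oplus\mathbb Ru_j$, $R=j$, and $\eta=2^{-j}$.

Put $E_j=V_j\oplus\mathbb Ru_j\oplus\mathbb Rh_j$ and $X_j=X_{j-1}\oplus E_j$. Write $\Pi_j=P_{E_j}$ and $Y=\bigcup_jX_j$. The closure $\overline Y$ is the Hilbert sum of the subspaces $E_j$, $j\ge0$. For $j\ge1$, let
$$A_j=\{v\in E_j:\|P_{V_j}v\|\le2^{-j},\ \langle v,u_j\rangle\ge-2^{-j},\ \langle v,h_j\rangle\ge-2^{-j}\}.$$
This closed convex set contains $2^{-j}B\cap E_j$. Define
$$D_0=\{x\in\overline Y:\Pi_jx\in A_j\ \ \forall j\ge1\},\qquad e=\sum_{j\ge1}\frac{h_j}{j}.$$
The set $D_0$ is closed and convex, and (A2) holds.

The set $F=C\cap D_0$ contains $C\cap E_0$, so it contains $0$ and is not contained in a line. It also contains either $\mathbb R_+u$ or all the points $p_j$. Hence it is unbounded, and therefore large. By the choice of $h_j$ and the definition of $A_j$,
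$$|\langle x,h_j\rangle|\le2^{-j}\qquad\forall x\in F\cap jB. \tag{3.7}$$
Thus $w=jh_j$ satisfies $\langle e,w\rangle=1$ and $\nu(w)\le j2^{-j}$, which proves (A3).

It remains to prove that $(C,D_0)$ has the strong CHIP. Fix $x\in F$ and $g\in N_F(x)$. Put $s=\langle x,g\rangle$ and $g_j=\Pi_jg$. Note that $s\ge0$, since $0\in F$.

*Step 2: an algebraic multiplier.* For $v\in Y$, set
$$\pi(v)=\inf\{s-\langle y,g\rangle:y\in C\cap Y,\ y+v\in D_0\}.$$
The function $\pi$ is convex, and $\pi(0)\ge0$ because $g\in N_F(x)$. Taking $y=0$ shows that $\pi\le s$ on $D_0\cap Y$, which is an absorbing subset of $Y$. Hence $\pi$ never takes the value $-\infty$, and its directional derivative at $0$ is finite and sublinear.

The Hahn–Banach theorem now gives a linear form $d$ on $Y$, not yet known to be continuous, such that $d\le\pi-\pi(0)\le\pi$. In other words,
$$\langle y,g\rangle+d(z-y)\le s\qquad\forall y\in C\cap Y,\ \forall z\in D_0\cap Y. \tag{3.8}$$
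For $j\ge0$, let $d_j\in E_j$ be the vector which represents $d$ on $E_j$.

*Step 3: the series $\sum_j\|d_j\|^2$ converges.* Fix $j\ge\max(1,\|x\|)$. By the choice of $V_j$, there is $y\in C\cap(X_{j-1}\oplus V_j)$ such that
$$\|P_{X_{j-1}}(x-y)\|\le8^{-j},\qquad\|\Pi_jy\|\le2^{-j}+8^{-j}. \tag{3.9}$$
For $1\le i<j$ we have $8^{-j}B\cap E_i\subset4^{-j}A_i$, so $\Pi_iy\in(1+4^{-j})A_i$. The same holds for $i=j$, by the second inequality in (3.9). Therefore
$$y'=\frac{y}{1+4^{-j}}\in F\cap X_j.$$
For each unit vector $v\in E_{j+1}$, the point $z=y'+2^{-j-1}v$ belongs to $D_0\cap Y$. Apply (3.8) to $y'$ and $z$, and take the supremum over $v$. We get
$$2^{-j-1}\|d_{j+1}\|\le s-\langle y',g\rangle=\langle x-y,g\rangle+4^{-j}\langle y',g\rangle\le\langle x-y,g\rangle+4^{-j}s. \tag{3.10}$$
Since $x\in\overline Y$ and $y\in X_j$, relation (3.9) yields
$$\langle x-y,g\rangle\le8^{-j}\|g\|+2^{1-j}\|g_j\|+\sum_{i\ge j}\langle\Pi_ix,g_i\rangle. \tag{3.11}$$

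For $i\ge j$, write
$$\langle\Pi_ix,g_i\rangle=\langle P_{V_i}x,g_i\rangle+\langle x,h_i\rangle\langle h_i,g_i\rangle+\langle x,u_i\rangle\langle u_i,g_i\rangle.$$
Each of the first two terms is at most $2^{-i}\|g_i\|$, by the definition of $A_i$ and by (3.7). The third term obeys the same bound if $\langle x,u_i\rangle\le0$.

If $\langle x,u_i\rangle>0$, then $u_i\neq0$, so $p_i$ is defined and belongs to $F$. By (3.6),
$$\rho_i\langle u_i,g_i\rangle=\langle p_i,g\rangle-\langle r_i,g\rangle\le s+\|g\|,$$
and the third term is at most $4^{-i}\|x\|(s+\|g\|)$. In all cases,
$$\langle\Pi_ix,g_i\rangle\le3\cdot2^{-i}\|g_i\|+4^{-i}\|x\|(s+\|g\|). \tag{3.12}$$

Combining (3.10), (3.11), and (3.12), we find a constant $M$, independent of $j$, such that
$$\|d_{j+1}\|\le10\sum_{m\ge0}2^{-m}\|g_{j+m}\|+M2^{-j}\qquad\forall j\ge\max(1,\|x\|).$$
The sequence $(\|g_j\|)$ is square summable. By Minkowski's inequality, so is $(\|d_j\|)$.

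*Step 4: the decomposition of $g$.* By Step 3, the vector $\bar d=\sum_{j\ge0}d_j\in\overline Y$ is well defined, and it represents $d$ on $Y$. Put $c=P_{\overline Y}\,g-\bar d\in\overline Y$. Then (3.8) reads
$$\langle y,c\rangle+\langle z,g-c\rangle\le\langle x,g\rangle \tag{3.13}$$
for $y\in C\cap Y$ and $z\in D_0\cap Y$.

This inequality extends to all $z\in D_0$, because $z$ is the limit of the points $P_{X_j}z\in D_0\cap Y$. It also extends to all $y\in C$. Indeed, for $j\ge\max(1,\|y\|)$, the choice of $V_j$ gives $y^j\in C\cap Y$ with
$$\|P_{X_{j-1}}(y-y^j)\|\le8^{-j},\qquad\|y^j\|\le2\|y\|+2.$$
Since $P_{X_{j-1}}c\to c$ in norm, we have $\langle y^j,c\rangle\to\langle y,c\rangle$.

Taking $z=x$ in (3.13) gives $c\in N_C(x)$. Taking $y=x$ gives $g-c\in N_{D_0}(x)$. This proves (A1). $\square$

### 3.4. The main result

*Proof of Theorem 3.1.* Recall that $0\in L$. In cases (a) and (b), Proposition 3.7 provides an admissible $(D_0,e)$ with $F\supset L$. If (c) holds while (a) and (b) both fail, then $C$ satisfies (3.5). Proposition 3.8 then provides an admissible $(D_0,e)$, and $F$ is unbounded, being a large subset of a Hilbert space. In every case $F$ is unbounded if $L$ is, and Proposition 3.3 completes the proof. $\square$

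Together with section 2, this gives the characterization announced in the introduction.

**THEOREM 3.10.** *Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Assume that $X$ is a Hilbert space, or that $C$ has nonempty interior, or that the affine hull of $C$ is not $X$. Then the following are equivalent:*

(i) *the inf-convolution $\sigma_C\,\square\,\sigma_D$ is exact for every pair $(C,D)$ with the strong CHIP;*

(ii) *every closed convex subset of the boundary of $C$ is weakly compact or lies in a line.*

*If, in addition, $X$ is reflexive (in particular, if it is a Hilbert space), they are also equivalent to each of the following:*

(iii) *$\sigma_C\,\square\,\sigma_D=\sigma_{C\cap D}$ for every pair $(C,D)$ with the strong CHIP;*

(iv) *every unbounded convex subset of the boundary of $C$ lies in a line.*

*Proof of Theorem 3.10.* Theorems 2.2 and 3.1 show that (i) and (ii) are equivalent, and (i) clearly implies (iii).

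Let $X$ be reflexive. A closed convex set is then weakly compact exactly when it is bounded. Since the boundary of $C$ is closed, (ii) and (iv) are equivalent. If they fail, the boundary of $C$ contains an unbounded large set, and the last assertion of Theorem 3.1 shows that (iii) fails. $\square$

The hypothesis of Theorem 3.10 is satisfied by every centrally symmetric set of a Banach space. Indeed, if $C=-C$ spans $X$, then $X=\bigcup_n nC$, and $C$ has an interior point by Baire's theorem.

The last result delimits the validity of two simpler criteria, the absence of boundary half-strips and boundedness.

**COROLLARY 3.11.** *Let $X$ be a real Banach space.*

(i) *If $X$ is infinite-dimensional, there is a pair $(C,D)$ in $X$ with the strong CHIP and a duality gap, where $C$ contains no half-line. Hence the half-strip criterion of* [9] *is valid in $X$ if and only if $X$ is finite-dimensional.*

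(ii) *The converse of Moreau's theorem holds for every nonempty bounded closed convex subset of $X$ if and only if $X$ is reflexive.*

*Proof of Corollary 3.11.* (i) Every infinite-dimensional Banach space contains a normalized basic sequence $(e_n)_{n\ge0}$ [12, Theorem 1.a.5]. Let $C$ be the set of all convergent sums $\sum_{n\ge1}t_ne_n$ with $|t_n|\le n$ for every $n$. The coefficient functionals are continuous, so $C$ is closed and convex, and it contains no half-line. It is unbounded and large, since $ne_n\in C$ for all $n\ge1$. Its span does not contain $e_0$, so $C$ coincides with its boundary and Theorem 3.1(b) applies. The finite-dimensional case is the theorem of [9].

(ii) If $X$ is reflexive, a bounded set has no large subset, and Theorem 2.2 applies. Otherwise, let $C$ be the unit ball of a closed linear hyperplane of $X$. This hyperplane is not reflexive, so $C$ is large, and Theorem 3.1(b) applies. $\square$

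*Remark 3.12.* Reflexivity cannot be dropped from the second part of Theorem 3.10. Let $C$ be bounded, and let $(C,D)$ have the strong CHIP. The sublinear function $\sigma_C\,\square\,\sigma_D$ lies between $\sigma_{C\cap D}$ and $\sigma_C$, so it is norm continuous. It agrees with $\sigma_{C\cap D}$ at every functional which attains its supremum on $C\cap D$. These functionals are dense in $X^*$ by the Bishop–Phelps theorem [3], so the pair has no duality gap. Thus the ball used in the proof of Corollary 3.11(ii) satisfies (iii) and (iv) of Theorem 3.10, but not (i).

*Remark 3.13.* Beyond reflexivity, the Hilbert structure is needed only in the proof of Proposition 3.8, where it is used to construct and sum the blocks $d_j$. We do not know whether (i) implies (ii) in Theorem 3.10 when $C$ has empty interior and affinely spans a Banach space which is not isomorphic to a Hilbert space. By Proposition 3.3, it would suffice to find an admissible $(D_0,e)$ for a translate of every large set of this kind.
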